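# Exact conversion of a nonprobability sample into a probability sample under complex designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability sample A of size $n$ records covariates. A nonprobability sample B from the same finite population records covariates and study variables, and selection into B is logistic with unknown coefficients. We construct from these data a sample whose distribution is exactly the sampling design of A and which lies almost entirely in B. Once its few remaining units are interviewed, every design-based procedure applies with its finite-sample properties unchanged. The result covers all fixed-size strongly Rayleigh designs, including stratified, rejective, Sampford, pivotal and determinantal sampling. Suppose that there are $p$ binary covariates and that B is at least $K\ge C\log n$ times as dense as A. The expected number of interviews is then $O(p\log 2p)$, however large $n$ is. For fixed $p$, no interview is needed with probability tending to one as $K/\log n\to\infty$. When $K\ge C\log^2 n$ and $\kappa=p/\log K$ exceeds a constant, the minimax expected number of interviews is of order $\min(n,\kappa\log\kappa)$.

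**Keywords:** data integration, conditional likelihood, design-based inference, inverse sampling, nonprobability samples, strongly Rayleigh designs

## 1. Introduction

The value of a probability sample lies in its known distribution. That distribution justifies estimators, variance estimators and confidence statements for all study variables at once. A nonprobability sample has no known distribution. The usual remedy is to fit a propensity model with the help of a reference probability sample and then to justify each weighted estimator by a large-sample expansion.

Chen, Li and Wu (2020) developed this approach using a pseudo-likelihood. Kim and Kwon (2024) and Beaumont et al. (2024) proposed conditioning on the union of the two samples. Leedy and Kim (2026) derived weighted and doubly robust estimators from that conditional likelihood. Their benchmark is an analyst who observes the study variable on the probability sample itself. We ask whether this benchmark can be reproduced exactly, as a distribution over samples.

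Several lines of work come close to this question.

- Sample matching (Rivers, 2007) replaces each reference unit by a similar volunteer, with an error that depends on the quality of the matches.
- Inverse sampling (Hinkins, Oh and Scheuren, 1997) and overlap maximization (Keyfitz, 1951; Causey, Cox and Ernst, 1985) pass exactly from one design to another, but require both designs to be known.
- Kim and Wang (2019) subsample a large nonprobability sample using estimated weights, and obtain approximate inference for means.
- Thams et al. (2023) transfer tests between distributions by resampling independent data with known or accurately estimated weights.
- Axelrod et al. (2022) use sufficient statistics to generate approximately independent samples from an unknown distribution.
- Čiginas, Burakauskaitė and Kim (2026) obtain design-based inference without a selection model, by measuring the study variable on a probability sample.

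To our knowledge, no earlier method extracts a sample with a prescribed dependent design from a sample with unknown selection probabilities.

We make three contributions. First, we use the conditional distribution given the union to resample the units, and show that this reproduces the design exactly. For a large class of designs, the expected number of selected units outside B has a bound that does not grow with the sample size. No condition is placed on the information matrix or on the distribution of the covariates over their range. Second, we give a version that runs in polynomial time for a fixed number of covariates. Both versions can preserve calibration totals, which gives double robustness in finite samples. Third, we prove a matching lower bound for all exact procedures.

Section 2 states the problem and Section 3 gives the constructions. Section 4 treats inference, Section 5 gives the lower bounds, and Section 6 discusses limitations. The theorems are proved in the supplementary material that follows Section 6.

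## 2. Basic Setup

The population $U=\{1,\dots,N\}$ is fixed. Unit $i$ has a study variable $y_i$, covariates $x_i\in\{0,\dots,D\}^p$ and optional calibration variables $v_i\in\{0,\dots,D\}^q$. We allow $q=0$ and write $d=p+q$. Categorical covariates correspond to $D=1$, and Remark 1 treats real covariates.

Sample A is drawn from a known design $\mu$ of fixed size $n\ge2$, with inclusion probabilities $\pi_i^{(A)}>0$. Independently of A and of each other, units enter Sample B with probabilities
$$
\pi_i^{(B)}=\operatorname{logistic}(x_i^\top\phi),\qquad \phi\in\mathbb R^p\text{ unknown}. \tag{1}
$$
We observe $A$, $B$, the values $(x_i,v_i)$ on $S_1=A\cup B$, and the values $y_i$ on $B$.

A *conversion rule* is a randomized map from the design, $A$, $B$ and $(x_i,v_i)_{i\in S_1}$ to a set $A^*\subseteq U$. The rule is *exact* if
$$
\Pr(A^*=a)=\mu(a)\quad\text{for all }a\subseteq U,
$$
for every population and every $\phi$. Its cost is
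$$
F=|A^*\setminus B|,
$$
the number of interviews needed to observe $y$ on all of $A^*$. The choice $A^*=A$ is exact but typically costs almost $n$.

Exactness of our rules will need only (1). The cost bounds use two further conditions.

**(C1)** The design is *strongly Rayleigh*. That is, $g(z)=\sum_a\mu(a)\prod_{i\in a}z_i$ is nonzero whenever every $z_i$ has positive imaginary part.

**(C2)** $\pi_i^{(B)}\ge K\pi_i^{(A)}$ for all $i\in U$.

Condition (C1) holds for simple random, rejective, Sampford and ordered pivotal sampling (Brändén and Jonasson, 2012), and for determinantal sampling (Borcea, Brändén and Liggett, 2009). It is preserved under independent sampling across strata, however small the strata are. The rules do not use the value of $K$.

## 3. Exact Conversion by Conditional Resampling

### 3.1 The conditional distribution

Put $R=A\setminus B$. Given $S_1$, the *state* $\omega=(A,R)$ determines both samples. For $r\subseteq a$ define
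$$
T(a,r)=\Big(\sum_{i\in r}x_i,\ \sum_{i\in a}v_i\Big),\qquad
\Omega(S,t)=\{(a,r):r\subseteq a\subseteq S,\ \mu(a)>0,\ T(a,r)=t\}.
$$

**Lemma 1.** *Given $S_1=S$, the state has distribution*
$$
\nu_S(a,r)\propto\mu(a)\prod_{i\in r}e^{-x_i^\top\phi},\qquad r\subseteq a\subseteq S. \tag{2}
$$
*This distribution has two properties.*

1. *Conditional on $T=t$, it is proportional to $\mu(a)$ on $\Omega(S,t)$, and so does not depend on $\phi$.*
2. *The marginal distribution of $a$ is proportional to $\mu(a)\prod_{i\in a}1/\pi_i^{(B)}$. Given $a$, its units belong to $r$ independently with probabilities $1-\pi_i^{(B)}$.*

*Proof.* By (1),
$$
\Pr(A=a,\ B=S\setminus r)=\mu(a)\prod_{i\in S\setminus r}e^{x_i^\top\phi}\prod_{i\in U}(1-\pi_i^{(B)}).
$$
This gives (2) and property 1. Property 2 follows by summing over $r$ and using $1+e^{-x_i^\top\phi}=1/\pi_i^{(B)}$. ∎

The proof does not use the fixed sample size. For a Poisson design, (2) factorizes over units and yields the conditional likelihood of Leedy and Kim (2026). Resampling given a sufficient statistic is a standard device in exact testing (Diaconis and Sturmfels, 1998). Here the task is to resample so that almost none of the original units remain.

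### 3.2 The pairing rule

Let $t$ be the observed value of $T$. Give each state $(a,r)\in\Omega(S_1,t)$ the mass $\mu(a)$, and build a symmetric array $\Gamma$ by repeating two steps until no mass remains.

1. Among states with positive remaining mass, choose $\omega=(a,r)$ and $\omega'=(a',r')$, possibly equal, that minimize $|a\cap a'|$. Break ties by a fixed order.
2. Set $\Gamma(\omega,\omega')=\Gamma(\omega',\omega)$ equal to the smaller of their remaining masses. Subtract that amount from each state, once only if $\omega=\omega'$.

Each repetition exhausts a state, so the construction ends. Entries that were never set are zero, and the row of $(a,r)$ sums to $\mu(a)$. Given the observed state $\omega$, draw $\omega^*=(A^*,R^*)$ with probability proportional to $\Gamma(\omega,\omega^*)$.

Let $C_0\ge1$ be the absolute constant in the spread lemma, stated in Section S1.

**Theorem 1.** *For every design, the pairing rule is exact and satisfies*
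$$
A^*\subseteq A\cup B,\qquad \sum_{i\in A^*}v_i=\sum_{i\in A}v_i. \tag{3}
$$
*Suppose that (C1) and (C2) hold, and put $\Lambda=K/(2C_0\log n)$. Then, for every integer $k\ge1$,*
$$
\Pr(F\ge k)\le ne^{-K/7}+\sum_{j\ge k}(2jD+1)^d\Lambda^{-j}. \tag{4}
$$
*If $\Lambda\ge e^2$, then with $\kappa_\Lambda=d/\log\Lambda$,*
$$
E(F)\le4\kappa_\Lambda\log\{5D(\kappa_\Lambda+1)\}+2. \tag{5}
$$

Since $\kappa_\Lambda\le d/2$, the cost (5) is bounded in terms of $d$ and $D$ alone. The units to be interviewed all belong to the original Sample A.

**Remark 1.** For real covariates $x_i\in[0,1]^p$, apply the rule to $\lfloor Dx_i\rfloor$. The true logits are within $\epsilon=\|\phi\|_1/D$ of those of an integer model. The Kullback–Leibler divergence is at most $\epsilon^2/8$ per unit, so the two laws of B are within $\epsilon\sqrt N/4$ in total variation. Exactness and (4) therefore hold up to this additive error, with $K$ replaced by $Ke^{-\epsilon}$. The error is of order $1/D$, while (5) grows only as $\log D$.

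**Remark 2.** Multistage designs are covered by conditioning on all stages but the last. Conditions (C1) and (C2) then refer to the last-stage design and its conditional inclusion probabilities.

### 3.3 A polynomial-time rule

The pairing rule enumerates $\Omega(S_1,t)$. The following *batch rule* avoids this. Assign the units of $S_1\setminus A$ independently and uniformly to batches $G_1,\dots,G_L$. Start from the observed state, and for $l=1,\dots,L$ do the following.

1. Set $W=a\cup G_l$, where $(a,r)$ is the current state.
2. Draw a new state $(a,r)$ from $\Omega(W,t)$ with probability proportional to $\mu(a)$.
3. Replace $G_l$ by $W\setminus a$.

The final set $a$ is $A^*$.

**Theorem 2.** *The batch rule is exact and satisfies (3). It can be run with $O\{L|S_1|n(nD+1)^d\}$ evaluations of $g$ and, for fixed $d$, polynomially many further arithmetic operations. Under (C1) and (C2), the following bounds hold.*

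*(a) If $L=1$, then $E(F)\le en/K+d\log(nD+1)$.*

*(b) If $L=\lceil\log_2n\rceil$ and $K\ge14L\log n$, then $E(F)\le2d\log(nD+1)+3$.*

For stratified simple random and rejective sampling, $g$ is computed from elementary symmetric polynomials. For determinantal sampling it is a determinant.

## 4. Design-based inference and double robustness

Let $\theta=N^{-1}\sum_{i\in U}y_i$. The Horvitz–Thompson estimator on the converted sample is
$$
\hat\theta^*=N^{-1}\sum_{i\in A^*}y_i/\pi_i^{(A)}.
$$

**Corollary 1.** *Assume (1), and use either rule.*

*(a) For every study variable, $\{(i,y_i):i\in A^*\}$ has the same distribution as $\{(i,y_i):i\in A\}$. Every estimator, variance estimator and confidence set therefore has the distribution it would have if $y$ were observed on A.*

*(b) Suppose that $0\le y_i\le1$ and no interviews are made. The union of a confidence set over all possible values of the $F$ missing responses has at least the coverage in (a). Imputing arbitrary values in $[0,1]$ changes $\hat\theta^*$ by at most $F/(N\min_i\pi_i^{(A)})$.*

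*(c) For the pairing rule, under (C1), (C2) and $\Lambda\ge2(2D+1)^d$, the total variation distance between the law of $A^*\cap B$ and $\mu$ is at most*
$$
ne^{-K/7}+2(2D+1)^d/\Lambda .
$$

*Proof.* Part (a) restates exactness. In (b), the union contains the set computed from the true responses, and each imputed value changes $\hat\theta^*$ by at most $1/(N\pi_i^{(A)})$. In (c), the distance is at most $\Pr(F\ge1)$. Apply (4) and the inequality $2jD+1\le(2D+1)^j$. ∎

For fixed $d$ and $D$, the bound in (c) tends to zero as $K/\log n\to\infty$, uniformly over populations, designs and $\phi$. A subset of B then reproduces the full design with no new data collection.

**Corollary 2 (Double robustness).** *For either rule, $E(\hat\theta^*-\theta)=0$ if at least one of the following holds.*

1. *The selection model (1) is correct.*
2. *The $y_i$ are random, with $E(y_i\mid A,B)=\pi_i^{(A)}v_i^\top\beta$ for all $i\in U$ and some $\beta$. The distribution of B is arbitrary.*

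*Proof.* The first case follows from Corollary 1. The identities (3) hold by construction, whether or not (1) is true. In the second case they give
$$
E(\hat\theta^*-\theta\mid A,B)=N^{-1}\Big(\sum_{i\in A}v_i-\sum_{i\in U}\pi_i^{(A)}v_i\Big)^\top\beta,
$$
which has mean zero. ∎

For an equal-probability design with $v_i=x_i$, the second condition is the linear outcome model. The unbiasedness is exact at every sample size.

## 5. Lower Bounds

In this section $q=0$ and $D=1$. The bounds apply to all exact rules, including those that select units outside $A\cup B$.

**Theorem 3.** *Let $K\ge3$ and $\kappa=p/\log K$.*

*(a) There is an absolute constant $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$, then for each $n$ there is a stratified simple random design of size $n$, with at most two strata, under which every exact rule has*
$$
E(F)\ge\tfrac12\min\{n,\lfloor\kappa\log\kappa/96\rfloor\}
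$$
*for some population and some $\phi$ with $\pi_i^{(B)}=K\pi_i^{(A)}$ for all $i$.*

*(b) For each $n$ there is a design with one sampled unit per stratum, and a constant selection probability $\pi_i^{(B)}=K\pi_i^{(A)}$, such that every exact rule has $E(F)\ge n4^{-K}$. This holds even if $\phi$ is known.*

Part (b) shows that $K$ must be at least of order $\log n$ for the cost to stay bounded as $n$ grows. Part (a) determines the order of the cost. For each design, consider the smallest worst-case value of $E(F)$ over exact rules, where the worst case is over populations and parameters satisfying (C2). Let $\mathcal F(n,p,K)$ be the supremum of this quantity over all $N$ and all strongly Rayleigh designs of size $n$.

**Corollary 3 (Minimax cost).** *If $K\ge(2eC_0\log n)^2$ and $\kappa=p/\log K\ge\kappa_0$, then, up to absolute constant factors,*
$$
\mathcal F(n,p,K)\asymp\min(n,\kappa\log\kappa).
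$$

*Proof.* The lower bound is Theorem 3(a). The condition on $K$ gives $\Lambda\ge e\sqrt K\ge e^2$, so $\kappa_\Lambda\le2\kappa$. The upper bound follows from (5) and $F\le n$. ∎

**Remark 3.** Some restriction on the design is necessary. Systematic sampling has at most $N$ possible samples. If all $\pi_i^{(B)}\le1/2$, Hoeffding's maximal inequality shows that every exact rule has $E(F)\ge n/2-\{(n/2)\log N\}^{1/2}$.

## 6. Conclusion

Under a logistic selection model, a sufficiently dense nonprobability sample contains all but a few units of an exact probability sample. That sample can be found without knowing the selection coefficients. The number of missing units is governed by the dimension of the model, and Corollary 3 gives its minimax order.

The results have limitations. As with the conditional likelihood of Leedy and Kim (2026), the overlap must be identified and the design must be known for the units of B. The cost bounds assume (1), so in the second case of Corollary 2 only unbiasedness is guaranteed. The constants in (5) and Theorem 2(b) require B to be much larger than A, and we have not carried out a numerical study.

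Two questions remain open. One is whether the minimax cost can be approached in time polynomial in $p$. The other is whether similar bounds hold for balanced designs outside the strongly Rayleigh class.

## Supplementary material

We write $\pi_i=\pi_i^{(A)}$ and $b_i=\pi_i^{(B)}$.

### S1. Published results used

**Negative association** (Borcea, Brändén and Liggett, 2009). Reweighting a strongly Rayleigh distribution by $\prod_{i\in a}z_i$, with all $z_i\ge0$ and positive total weight, gives a strongly Rayleigh distribution. Every strongly Rayleigh distribution is negatively associated: increasing functions of disjoint sets of inclusion indicators have nonpositive covariance.

**Monotone coupling** (Strassen, 1965). Let $X$ and $Y$ be random subsets of a finite set. If $Ef(X)\le Ef(Y)$ for every increasing $f$, they can be coupled so that $X\subseteq Y$.

**Spread lemma** (Frankston, Kahn, Narayanan and Park, 2021, sharpening Alweiss, Lovett, Wu and Zhang, 2021). There is an absolute constant $C_0\ge1$ with the following property. Let $X$ be a random subset of a finite set, with $|X|\le n$ and $n\ge2$. Suppose that
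$$
\Pr(J\subseteq X)\le(C_0\log n)^{-|J|}\quad\text{for all }J.
$$
Then a uniformly random subset of the ground set contains a member of the support of $X$ with probability greater than $1/2$.

Applying the spread lemma to the random subset and to its complement shows that the support of $X$ contains two disjoint sets. Both may be empty.

We also use two standard facts about real symmetric matrices: the convexity of $H\mapsto\operatorname{tr}e^H$, and the Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$.

### S2. Conditional inclusion probabilities

The next lemma shows that, with high probability, the union does not single out any unit as a likely member of A. It is a Poisson-sampling counterpart of a concentration result of Anari, Liu and Vuong (2022). The proof adapts the trace-exponential method of Ahlswede and Winter (2002). Song and Zhang (2022) give related bounds for hyperbolic polynomials.

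**Lemma 2.** *Assume (C1). Let $V$ contain each unit independently with probability $\beta_i\ge K\pi_i$. With probability at least $1-ne^{-K/7}$, the following holds for every $S\supseteq V$. The weights $\mu(a)\prod_{i\in a}\beta_i^{-1}$, $a\subseteq S$, are not all zero, and the distribution proportional to them includes each unit with probability at most $2/K$.*

*Proof.* **Step 1: a matrix representation.** Fix $z\in\mathbb R^N$. The real polynomial $t\mapsto g(z+t\mathbf1)$ is monic of degree $n$, and by (C1) it has only real roots. Write
$$
g(z+t\mathbf1)=\prod_{k=1}^n\{t+\lambda_k(z)\},\qquad h_i(t)=\frac{\partial_ig(z+t\mathbf1)}{g(z+t\mathbf1)}.
$$
Since $g$ is affine in each variable,
$$
g(z+se_i+t\mathbf1)=g(z+t\mathbf1)\{1+sh_i(t)\}. \tag{6}
$$
If $t$ and $h_i(t)$ both had positive imaginary part, then so would $s=-1/h_i(t)$, and (6) would contradict (C1). Hence $\operatorname{Im}h_i\le0$ on the upper half-plane. This forces every pole of the real rational function $h_i$ to be simple, with positive residue.

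We also have $th_i(t)\to\partial_ig(\mathbf1)=\pi_i$ as $t\to\infty$, and $\sum_ih_i(t)=\sum_k(t+\lambda_k)^{-1}$. Dividing the residue at a multiple root equally among its copies gives
$$
h_i(t)=\sum_k\frac{w_{ik}}{t+\lambda_k},\qquad w_{ik}\ge0,\qquad\sum_kw_{ik}=\pi_i,\qquad\sum_iw_{ik}=1. \tag{7}
$$
Let $H=\operatorname{diag}(\lambda_k)$ and $u_i=(\sqrt{w_{ik}})_k$. By (6) and (7),
$$
g(z+se_i+t\mathbf1)=\det(tI+H+su_iu_i^\top).
$$
For real $s$, the numbers $\lambda_k(z+se_i)$ are therefore the eigenvalues of $H+su_iu_i^\top$. It follows that $\min_k\lambda_k(z)$ is nondecreasing in each coordinate of $z$. It also follows that
$$
\Phi(z)=\sum_k2^{-K\lambda_k(z)}
$$
is convex in each coordinate.

**Step 2: a lower bound on the roots.** Take $s=1/(K\pi_i)$. Since $\|u_i\|^2=\pi_i$, we have $2^{-Ksu_iu_i^\top}=I-u_iu_i^\top/(2\pi_i)$. The Golden–Thompson inequality gives
$$
\Phi\Big(z+\frac{e_i}{K\pi_i}\Big)\le\Phi(z)-\frac1{2\pi_i}\sum_kw_{ik}2^{-K\lambda_k(z)}.
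$$
If $i$ is drawn with probability $\pi_i/n$, then by (7) the right side has mean $\{1-1/(2n)\}\Phi(z)$.

Start at $z=0$, where $\Phi=n$, and take a Poisson number of such steps, with mean $Kn$. The resulting vector $\tilde z$ satisfies $E\Phi(\tilde z)\le ne^{-K/2}$. Its coordinates are independent, with mean one and $\Pr(\tilde z_i>0)\le K\pi_i\le\beta_i$.

Independently for each $i$, enlarge the event $\{\tilde z_i>0\}$ to an event $E_i$ of probability $\beta_i$. Then $E(\tilde z_i\mid1_{E_i})=1_{E_i}/\beta_i$. Write $z^S_i=1\{i\in S\}/\beta_i$. Jensen's inequality, applied one coordinate at a time, gives $E\Phi(z^V)\le ne^{-K/2}$. By Markov's inequality,
$$
\Pr\{\min_k\lambda_k(z^V)\le1/2\}\le n2^{K/2}e^{-K/2}\le ne^{-K/7}.
$$

**Step 3: the inclusion probabilities.** Outside this event, monotonicity gives $\min_k\lambda_k(z^S)>1/2$ for every $S\supseteq V$. The total weight is $g(z^S)=\prod_k\lambda_k(z^S)>0$. The inclusion probability of unit $i$ is $z_i^S\partial_ig(z^S)/g(z^S)$. By (7) at $t=0$, it is at most $2\pi_i/\beta_i\le2/K$. ∎

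### S3. Proof of Theorem 1

The array $\Gamma$ depends on the samples only through $(S_1,T)$. By Lemma 1, both of its margins are proportional to the conditional law of $\omega$ given $(S_1,T)$. Hence $\omega^*$ has that conditional law as well, and $A^*\sim\mu$. Membership in $\Omega(S_1,T)$ gives (3). Since $S_1\setminus B\subseteq A$, we have $F\le|A\cap A^*|$.

Call $S$ *good* if $\nu_S(i\in a)\le2/K$ for all $i$. Lemma 1, together with Lemma 2 for $V=B$, shows that $S_1$ is good with probability at least $1-ne^{-K/7}$. Fix a good $S$ and write $\nu=\nu_S$. The distribution of $a$ under $\nu$ is strongly Rayleigh.

**Step 1: forcing units into the sample moves $T$ only a little.** We claim that for every set $I$ of size $j$ and every $t$,
$$
\nu(I\subseteq a,\ T=t)\le(2/K)^j\,\nu(\|T-t\|_\infty\le jD). \tag{8}
$$
Negative association gives $\nu(I\subseteq a)\le(2/K)^j$. We may assume that this probability is positive.

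Let $a$ be drawn under $\nu$, and let $a'$ be drawn under $\nu(\cdot\mid I\subseteq a)$. By negative association, $a'\setminus I$ is stochastically smaller than $a\setminus I$. Couple them so that $a'\setminus I\subseteq a$. Both sets have size $n$, so
$$
|a\setminus a'|=|a'\setminus a|\le j.
$$
Generate $r$ and $r'$ as in Lemma 1, using the same coin for each common unit. The two values of $T$ then differ by at most $jD$ in every coordinate. Thus $\nu(T=t\mid I\subseteq a)\le\nu(\|T-t\|_\infty\le jD)$, which proves (8).

**Step 2: the mass left unpaired.** For each $t$, rescale the initial masses on $\Omega(S,t)$ to equal $\nu$. This does not change the rule. The minimum overlap cannot decrease as the construction proceeds. Let $\sigma_t$ be the mass remaining when the minimum first becomes at least $k$, with $\sigma_t=0$ if this never happens. Write $|\sigma_t|$ for its total. Then
$$
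\Pr(|A\cap A^*|\ge k\mid S_1=S)=\sum_t|\sigma_t|.
$$
Moreover $\sigma_t\le\nu$, and any two states in the support of $\sigma_t$ have $|a\cap a'|\ge k$.

We bound $|\sigma_t|$ by extracting a common core, following Alweiss et al. (2021) and Kupavskii and Zakharov (2024). Suppose that $\sigma_t\ne0$ and put $\eta=(C_0\log n)^{-1}$. Choose $I$ to maximize $\eta^{-|I|}\sigma_t(I\subseteq a)$.

By maximality, the set $a\setminus I$ under $\sigma_t(\cdot\mid I\subseteq a)$ satisfies the hypothesis of the spread lemma. Two states in the support therefore have $a\cap a'=I$, so $j=|I|\ge k$. Comparing $I$ with the empty set and using (8),
$$
|\sigma_t|\le\eta^{-j}\sigma_t(I\subseteq a)\le\eta^{-j}\nu(I\subseteq a,\ T=t)\le\Lambda^{-j}\nu(\|T-t\|_\infty\le jD).
$$
Each value of $T$ is within distance $jD$ of at most $(2jD+1)^d$ integer vectors $t$. Summing over $t$ and over the possible values of $j$,
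$$
\Pr(F\ge k\mid S_1=S)\le\sum_{j\ge k}(2jD+1)^d\Lambda^{-j}. \tag{9}
$$
This proves (4).

**Step 3: the expectation.** Let $\Lambda\ge e^2$. Write $\kappa=\kappa_\Lambda$ and $k_0=4\kappa\log\{5D(\kappa+1)\}$. We use the inequality $\log j\le j/(4\kappa)+\log(4\kappa/e)$. For integers $j\ge k_0$ it gives
$$
2\kappa\log(2jD+1)\le2\kappa\log(3jD)\le j/2+2\kappa\log(12\kappa D/e)\le j.
$$
The $j$th term of (9) is then at most $\Lambda^{-j/2}\le e^{-j}$. Good values of $S_1$ thus contribute at most $k_0+\sum_{j\ge1}je^{-j}\le k_0+1$ to $E(F)$. The other values contribute at most $n^2e^{-K/7}\le1$, because $K\ge2e^2\log n>14\log n$. This proves (5). ∎

### S4. Proof of Theorem 2

**Exactness.** Given $S_1=S$, the state and the batches have joint probability $\nu_S(a,r)L^{-(|S|-n)}$. Given also all batches other than $G_l$, the set $W=a\cup G_l$ is determined and the state has distribution $\nu_W$. Round $l$ redraws the state from this distribution conditional on $T$. Every round therefore preserves the joint law of $S_1$, the state and the batches. Exactness and (3) follow.

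Invariance also gives two facts about the start of each round. The state has law $\nu_W$ given $W$. The set $W$ is distributed as $A\cup V$, where $V$ is an independent Poisson sample with probabilities $b_i/L$.

**Computation.** The total mass of $\Omega(W,t)$ is the coefficient of $w^t$ in $g(z)$ under the substitution
$$
z_i=1\{i\in W\}\,w^{(0,v_i)}\big(1+w^{(x_i,0)}\big),
$$
where $w$ is a vector of $d$ variables and powers are multi-indices. The degree in each variable is at most $nD$, so interpolation needs $(nD+1)^d$ evaluations.

We draw the status of the units one at a time. Fixing the status of a unit deletes terms from $z_i$. One additional variable, of degree at most $n$, marks the units required to lie in $a$. This gives the stated number of evaluations.

**Cost.** Let $Z_l$ be the intersection of $A$ with the current set $a$ after round $l$, and let $Z_0=A$. Before round $l$, the batch $G_l$ is untouched and disjoint from $A$. Hence $Z_l=a\cap Z_{l-1}$ for the new set $a$, and $F\le|Z_L|$. Jensen's inequality gives
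$$
E(|Z_l|\mid\text{past})\le\log E_{\nu_W}e^{|a\cap Z_{l-1}|}-\log\nu_W(T=t). \tag{10}
$$
The last term is nonnegative. Its mean is the conditional entropy of $T$ given $W$, which is at most $d\log(nD+1)$.

For (a) we use a likelihood-ratio argument in the manner of Mossel et al. (2022). Here $W=S_1$. With $z_i^S=1\{i\in S\}/b_i$, we have $\Pr(S_1=S)=g(z^S)\Pr(B=S)$. Thus $E\log g(z^{S_1})$ is a Kullback–Leibler divergence and is nonnegative. The first term on the right of (10) equals $\log\{Y/g(z^{S_1})\}$, where
$$
Y=\sum_{a\subseteq S_1}\mu(a)e^{|a\cap A|}\prod_{i\in a}b_i^{-1}.
$$
By negative association,
$$
E(Y\mid A)=\sum_a\mu(a)\prod_{i\in a\cap A}\frac e{b_i}\le\prod_{i\in A}\Big(1+\frac{e\pi_i}{b_i}\Big)\le\exp(en/K).
$$
So $E\log Y\le en/K$, which proves (a).

For (b), apply Lemma 2 with $\beta_i=b_i/L$ and with $K/L$ in place of $K$. The constant factor $L$ in the weights cancels because the sample size is fixed. Except with probability $ne^{-K/(7L)}\le1/n$, all inclusion probabilities under $\nu_W$ are at most $2L/K$. In that case negative association bounds the first term on the right of (10) by
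$$
2(e-1)L|Z_{l-1}|/K\le|Z_{l-1}|/2.
$$
In the exceptional case we use $|Z_l|\le n$. Therefore
$$
E|Z_l|\le\tfrac12E|Z_{l-1}|+d\log(nD+1)+1.
$$
Iterating and using $n2^{-L}\le1$ proves (b). ∎

### S5. Proof of Theorem 3

For (b), take $n$ strata of a common size $N_0\ge2K$, sample one unit uniformly from each, and set $b_i=K/N_0$. Sample B misses a given stratum with probability $(1-K/N_0)^{N_0}\ge4^{-K}$. Each missed stratum costs one interview.

For (a), put $k=\min\{n,\lfloor\kappa\log\kappa/96\rfloor\}$ and $s=p-2$. The first stratum has $N$ units, from which a simple random sample of size $k$ is drawn. Its covariates are $x_i=(1,0,\xi_i)$ with $\xi_i\in\{0,1\}^s$.

If $n>k$, add a fixed and sufficiently large second stratum, with sample size $n-k$ and $x_i=(0,1,0)$. Fix its coefficient so that $b_i=K\pi_i$ there. Its data act as independent randomization, and an exact rule restricts to an exact rule on the first stratum. We therefore work in the first stratum alone.

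Take any sequence of exact rules indexed by $N\to\infty$. We show that $\liminf E(F)>k/2$ when the $\xi_i$ are independent and uniform and $b_i=Kk/N$. Since the sequence is arbitrary, for some $N$ every exact rule has expected cost at least $k/2$ on some population.

**Step 1: conditioning on the size of B.** Fix the population and the coefficients of $\xi$, and let $\alpha$ be the intercept. The law of B given $|B|=m$ does not depend on $\alpha$. Also, $\Pr(|B|=m)$ is proportional to $c_me^{m\alpha}$ with $c_m>0$. Exactness for every $\alpha$ is thus a polynomial identity in $e^\alpha$. It implies exactness conditional on $|B|=m$, for each $m$.

**Step 2: passing to independent observations.** Fix $m$. Let $Q$ be a strictly positive distribution on $\{0,1\}^s$, let $u\in\mathbb R^s$, and define $Q_u(\xi)\propto e^{u^\top\xi}Q(\xi)$. Draw B uniformly among sets of size $m$. Then draw the $\xi_i$ independently, from $Q$ on B and from $Q_u$ outside B.

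Given all the covariates, B has probability proportional to $\prod_{i\in B}e^{-u^\top\xi_i}$. This is model (1) conditioned on $|B|=m$. By Step 1, the covariates of $A^*$ have the same law as those of A. Since $\Pr(A\cap B\ne\emptyset)\le km/N$, this law converges to that of $k$ independent draws from $Q_u$.

On the event $A\cap B=\emptyset$, list the covariates of A as $X_1,\dots,X_k$ and those of B as $X'_1,\dots,X'_m$. Selected units outside $S_1$ have fresh covariates from $Q_u$. Represent them by the first entries of a further independent list $X_{k+1},\dots,X_{2k}$. After averaging over unit labels, the rule becomes a randomized choice of $k$ of these $2k+m$ entries, by a kernel that does not depend on $(Q,u)$.

These kernels form a compact subset of a finite-dimensional space. Under any subsequential limit as $N\to\infty$, the selected multiset has exactly the law of $\{X_1,\dots,X_k\}$, for every $(Q,u)$.

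**Step 3: completeness.** Let $M(\xi)$ be the number of the $2k+m$ entries equal to $\xi$, and let $\tau=\sum_{j=1}^{2k}X_j$. The joint probability of the lists is
$$
\Big\{\sum_\xi Q(\xi)e^{u^\top\xi}\Big\}^{-2k}e^{u^\top\tau}\prod_\xi Q(\xi)^{M(\xi)}.
$$
So $(M,\tau)$ is sufficient. It is also complete, because distinct values give distinct monomials in $(Q,e^u)$, all of the same degree in $Q$. Under a limiting kernel, the selected multiset and $\{X_1,\dots,X_k\}$ therefore have the same conditional law given $(M,\tau)$.

Let $\mathcal E$ be the event that exactly one choice of $2k$ entries from the pooled list has sum $\tau$. This event is determined by $(M,\tau)$. On $\mathcal E$, the pair $(M,\tau)$ determines the multiset $\{X_1,\dots,X_{2k}\}$, so every selected value belongs to it. No $X'_j$ equals any of these values, since an exchange would give a second choice with sum $\tau$. Hence no entry of B is selected on $\mathcal E$, and
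$$
\liminf_{N\to\infty}E(F\mid|B|=m)\ge k\Pr(\mathcal E). \tag{11}
$$

**Step 4: counting.** Take $Q$ uniform, $u=0$ and $m\le3Kk$. The event $\mathcal E$ fails only if, for some $j\ge1$, some $j$ of the $X$'s have the same sum as some $j$ of the $X'$'s. For a given pair of index sets this has probability
$$
\Big\{\binom{2j}{j}4^{-j}\Big\}^s\le(3j+1)^{-s/2}.
$$
We may assume $s\ge p/2$, and we have $\kappa\le p$.

The total number of pairs of index sets is at most
$$
\binom{2k+m}{2k}\le\{e(1+3K/2)\}^{2k}\le K^{6k}\le\kappa^{p/16}.
$$
The pairs with $j\ge\sqrt\kappa$ therefore contribute at most $\kappa^{p/16-s/4}\le\kappa^{-p/16}$.

The pairs with $j<\sqrt\kappa$ contribute at most
$$
\sqrt\kappa\,(6Kk^2)^{\sqrt\kappa}2^{-s}\le\exp\Big\{\frac p{\sqrt\kappa}+O(\sqrt\kappa\log\kappa)-\frac p2\log2\Big\}.
$$
Both bounds tend to zero as $\kappa\to\infty$, uniformly over $p\ge\kappa$. Thus $\Pr(\mathcal E)\ge7/8$ once $\kappa\ge\kappa_0$.

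Finally, with $b_i=Kk/N$, Markov's inequality gives $\Pr(|B|\le3Kk)\ge2/3$. Applying (11) to these finitely many values of $m$ yields $\liminf E(F)\ge7k/12>k/2$. ∎
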